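\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\Box$\medskip}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\Large\bf Controls of vanishing cost and singular steady flows\\[1mm] of second grade fluids}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We show that a steady plane flow of a second grade fluid can be displaced by a fixed amount with smooth controls that tend to zero in every $L^p$, $p<\infty$. This holds for nondegenerate symmetric flows having, on their axis, a curved saddle with Weissenberg number larger than one. In the limit we obtain a continuum of weak solutions with the same smooth force, which belong to $H^s$ for all $s<2$ and have an unbounded rate of strain. We deduce that the velocity tracking problem may have no solution even though its minimizing controls converge to a smooth admissible control.
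\end{abstract}

\section{Introduction}

The second grade model adds to the Newtonian stress a correction that accounts for normal stress differences \cite{DF74}. For a steady flow adhering to the boundary $\Gamma$ of a plane domain $\Omega$, it leads to
\begin{equation}\label{state}
\left\{\begin{array}{ll}
-\nu\Delta y+\curl(y-\alpha\Delta y)\,y^\perp+\nabla\pi=u&\mbox{in }\Omega,\\[1mm]
\dive y=0&\mbox{in }\Omega,\\[1mm]
y=0&\mbox{on }\Gamma,
\end{array}\right.
\end{equation}
where $y^\perp=(-y_2,y_1)$, $\nu>0$ is the viscosity and $\alpha>0$ is the viscoelastic parameter. Cioranescu and Ouazar \cite{CO84} found a solution in $H^3(\Omega)$ for every force in $H(\curl;\Omega)=\{u\in L^2(\Omega)\mid\curl u\in L^2(\Omega)\}$. Their theory was extended to rough domains and other boundary data in \cite{GS99} and \cite{B17}. For forces in $L^p(\Omega)$, solutions in $W^{2,p}(\Omega)$ are known under a smallness assumption \cite{V97}. Measure-valued solutions of the evolution problem with rough data are considered in \cite{MV26}.

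Arada \cite{A15} studied the control problem
$$(P_\alpha)\quad\left\{\begin{array}{ll}
\mbox{minimize}&J(u,y)=\frac12\|y-y_d\|_2^2+\frac\lambda2\|u\|_2^2\\[1mm]
\mbox{subject to}&(u,y)\in U_{ad}\times H^3(\Omega)\mbox{ satisfying (\ref{state})},
\end{array}\right.$$
where $\lambda\geq0$ and $U_{ad}\subset H(\curl;\Omega)$ is closed and convex. (See \cite{AC15}, \cite{ACC22} and \cite{K26} for related problems.) It is shown in \cite{A15} that an optimal pair exists if $U_{ad}$ is bounded in $H(\curl;\Omega)$, and that
\begin{equation}\label{lip}
\|\nabla(y-y_0)\|_2\leq C\|u-u_0\|_2
\end{equation}
whenever $\|u_0\|_2+\alpha\|\curl u_0\|_2$ is small compared with $\nu^2$. The theory thus rests on the curl of the control, which the cost does not see. This suggests a question: {\it can a control whose cost tends to zero have an effect on the flow that does not?}

For the Navier-Stokes equations it cannot, in the sense that if $u^n\to u_0$ in $L^2(\Omega)$ and $u_0$ is smooth, the states accumulate only at smooth states of $u_0$. We prove that for second grade fluids it can. The controls are thin braking forces placed upstream of a stagnation point. The states converge to singular weak solutions with the unperturbed smooth force, and there is one at every sufficiently small distance from the unperturbed flow. We know of no earlier example of a singular finite energy solution of (\ref{state}) with smooth data.

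A thin braking force creates two adjacent layers in which the perturbation of $\curl(y-\alpha\Delta y)$ has opposite signs. A saddle pulls the layers apart, so that their impulse grows at the rate of strain while it relaxes at the rate $\nu/\alpha$. Such a competition is familiar for Maxwell and Oldroyd-B fluids, where stress singularities and birefringent strands have been studied with prescribed velocity fields, asymptotically and numerically (cf. \cite{HRC90}, \cite{R06}, \cite{TS07}, \cite{BSM09}). The difficulty in the coupled problem is that the layers induce an unbounded strain at the very saddle that amplifies them, so that the equation cannot be linearized there. We show that this self-interaction has a favorable sign. This yields a differential inequality for the flux of impulse which is uniform in the thickness of the layers.

The use of a vorticity that is odd, and of one sign on a half domain, is borrowed from the theory of the Euler equations. See \cite{ISG99} for monotone moments obtained by symmetrization, \cite{LNX01} for vortex sheets, and \cite{KS14} for a saddle strengthened by the vorticity it transports. The passage to a higher dimension in Lemma \ref{kernel} is modelled on a device used for vortex rings \cite{N80}.

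Section 2 contains the statements, and Section 3 collects facts on the transport equation and the biharmonic kernel. In Section 4 we solve the state equation with thin controls. The limit flow is studied in Section 5, and the proofs are completed in Section 6.

\section{Statement of the main results}

The domain $\Omega$ is bounded, simply connected, of class $C^\infty$ and invariant under $x\mapsto\bar x=(x_1,-x_2)$. A vector field is {\it symmetric} if its first component is even and its second is odd in $x_2$. We set
$$V=\{y\in H^1_0(\Omega)\mid\dive y=0\},\qquad V_2=V\cap H^3(\Omega),\qquad|y|_{H^1}=\|\nabla y\|_2,\qquad\tau=\alpha/\nu,$$
and $\nabla^\perp=(-\partial_2,\partial_1)$. A solution of (\ref{state}) in $V_2$ is called {\it strong}. A {\it weak} solution is a field $y\in V$ such that
\begin{equation}\label{weak}
\left(\curl y,\ \nu\Delta\chi+y\cdot\nabla(\chi-\alpha\Delta\chi)-2\alpha\nabla y:\nabla^2\chi\right)=(u,\nabla^\perp\chi)\qquad\mbox{for all }\chi\in C_c^\infty(\Omega).
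\end{equation}
For $y\in V_2$, integration by parts shows that the two notions agree. A smooth solution $y_0$ is {\it nondegenerate} if the linearized equation
\begin{equation}\label{lin}
-\nu\Delta z+\curl(z-\alpha\Delta z)\,y_0^\perp+\curl(y_0-\alpha\Delta y_0)\,z^\perp+\nabla\pi=0
\end{equation}
has no solution $z\in V_2$ other than zero. Our assumption is the following.

\medskip\noindent
{\bf (H)} {\it The fields $u_0,y_0\in C^\infty(\overline\Omega)$ are symmetric, and $y_0$ is a nondegenerate solution of $(\ref{state})$ with force $u_0$. At a point of $\Omega$ on the axis, taken as the origin,}
$$y_0(0)=0,\qquad\tfrac\alpha\nu\,\partial_2y_{0,2}(0)>1,\qquad\partial_2^2y_{0,1}(0)\neq0.$$
So the origin is a saddle whose incoming separatrix is the axis, its Weissenberg number exceeds one, and its outgoing separatrix has nonzero curvature.

Fix an even function $\eta\in C^\infty(\mathbb R)$, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The controls are multiples of
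$$f^\delta(x)=\left(-b(x_1)\,\eta(x_2/\delta),\,0\right).$$

\begin{theorem}\label{main}
Assume {\rm(H)}. There exist $b\in C_c^\infty(\mathbb R)$ and $\kappa_0,\delta_0>0$ with the following property. Let $0<\kappa\leq\kappa_0$. For every $0<\delta\leq\delta_0$ there are $A^\delta>0$ and a strong solution $y^\delta$ with force $u^\delta=u_0+A^\delta f^\delta$ such that
$$|y^\delta-y_0|_{H^1}=\kappa,$$
and such that the following holds as $\delta\to0$.

\smallskip\noindent
$i)$ $A^\delta\to\infty$, but $\delta^\varepsilon A^\delta\to0$ for every $\varepsilon>0$. In particular $u^\delta\to u_0$ in $L^p(\Omega)$ for every $p<\infty$.

\smallskip\noindent
$ii)$ Every sequence of values $\delta\to0$ has a subsequence along which $y^\delta$ converges in $H^s(\Omega)$ for all $s<2$. The limit $y^*$ is a weak solution with force $u_0$, and
$$|y^*-y_0|_{H^1}=\kappa,\qquad\nu|y^*|_{H^1}^2=(u_0,y^*).$$
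$iii)$ Every such limit has a stagnation point $(a_*,0)\in\Omega$ at which
$$\lim_{a\uparrow a_*}\partial_1y^*_1(a,0)=-\infty.$$
In particular $y^*$ is not Lipschitz continuous, and is not a strong solution.
\end{theorem}

Letting $\kappa$ vary gives a continuum of singular solutions for the single force $u_0$. The assumption can be met for all values of the parameters, and with small forces.

\begin{proposition}\label{examples}
For all $\alpha,\nu,\varepsilon>0$ there is a pair $(u_0,y_0)$ satisfying {\rm(H)} with $\|u_0\|_2<\varepsilon$.
\end{proposition}

Hence the term $\alpha\|\curl u_0\|_2$ cannot be dropped from the condition under which (\ref{lip}) holds. To state the consequences for $(P_\alpha)$, assume that $\int_\Omega u_{0,1}\,dx\neq0$. This can be arranged by adding to $u_0$ a small multiple of $e_1=(1,0)$, which only changes the pressure.

\begin{corollary}\label{control}
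Let $y^*$ be given by Theorem $\ref{main}$, let $\lambda\geq0$, $2\leq p<\infty$, $\varepsilon>0$, and let
$$U_{ad}=\left\{u\in H(\curl;\Omega)\mid\|u-u_0\|_p\leq\varepsilon,\ (u-u_0,u_0)\geq0\right\}.$$
$i)$ If $y_d=y^*$, then $(P_\alpha)$ has no solution. Yet for $\lambda>0$ the controls of every minimizing sequence converge in $L^2(\Omega)$ to the smooth admissible control $u_0$.

\smallskip\noindent
$ii)$ For all $y_d$ in an $L^2$ neighborhood of $y^*$,
$$\lim_{\varepsilon\to0}\ \inf(P_\alpha)<\inf\left\{J(u_0,y)\mid y\mbox{ is a strong solution with force }u_0\right\}.$$
\end{corollary}

Finally, nothing of the kind happens when the strain is moderate. The next result does not use symmetry.

\begin{theorem}\label{low}
Let $y_0\in C^\infty(\overline\Omega)$ be a nondegenerate solution with force $u_0$, and let $\Lambda$ be the maximum over $\overline\Omega$ of the largest eigenvalue of $\frac12(\nabla y_0+\nabla y_0^\top)$. If $\alpha\Lambda/\nu<1/2$, there are $\rho,C>0$ such that $(\ref{lip})$ holds for every $u\in L^2(\Omega)$ and every corresponding strong solution $y$ with $\|y-y_0\|_2\leq\rho$.
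\end{theorem}

\begin{remark}
We do not settle the case of Weissenberg numbers between $1/2$ and $1$, of saddles without symmetry, or of controls that remain bounded in $L^\infty(\Omega)$.
\end{remark}

\section{Notation and preliminary results}

\subsection{Functional setting}

Each $y\in V$ can be written $y=\nabla^\perp\psi$ with $\psi\in H^2_0(\Omega)$, and $|y|_{H^1}=\|\Delta\psi\|_2$. The field is symmetric exactly when $\psi$ is odd, parity always referring to $x_2$. A field $y\in V_2$ solves (\ref{state}) if and only if
\begin{equation}\label{vort}
q+\tau\,y\cdot\nabla q=\Delta\psi+\tau\curl u,\qquad q=\Delta\psi-\alpha\Delta^2\psi.
\end{equation}
We write $\psi_0$ and $q_0$ for the functions associated with $y_0$.

Let $G$ be the inverse of $\Delta^2$ with clamped boundary conditions. For $1<p<\infty$ it is bounded from $L^p(\Omega)$ to $W^{4,p}(\Omega)$ and from $W^{-2,p}(\Omega)$ to $W_0^{2,p}(\Omega)$ (see \cite[Chapter 2]{GGS10}). By interpolation, it is bounded from $H^{-s}(\Omega)$ to $H^{4-s}(\Omega)$ for $1<s<3/2$.

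For $y\in V\cap C^1(\overline\Omega)$ with flow $X_t$, set
$$R_yg=\int_0^\infty e^{-t}\,g\circ X_{-\tau t}\,dt.$$
Then $r=R_yg$ solves $r+\tau y\cdot\nabla r=g$. Since the flow preserves area, $R_y$ is a positive contraction of every $L^p(\Omega)$, with adjoint $R_{-y}$. We also set
$$T_y\varphi=\tfrac1\alpha\left(\Delta\varphi-R_y\left(\Delta\varphi-\tau\nabla^\perp\varphi\cdot\nabla q_0\right)\right).$$
This operator is bounded from $W^{2,p}_0(\Omega)$ to $L^p(\Omega)$, uniformly in $y$. If $y$ is symmetric, $R_y$ and $T_y$ preserve parity. Taking the curl of (\ref{lin}), we see that $y_0$ is nondegenerate if and only if $I-GT_{y_0}$ is injective on $H^2_0(\Omega)$.

Lastly, let $\Omega^+=\Omega\cap\{x_2>0\}$ and $\varrho(x)={\rm dist}(x,\partial\Omega^+)$. For an odd bounded function $\mu$ and $0<\gamma<1$, put
$$[\mu]_\gamma=\int_{\Omega^+}\varrho^\gamma|\mu|\,dx.$$
We identify $\mu$ with the measure $\mu\,dx$.

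\subsection{Auxiliary results}

\begin{lemma}\label{resolvent}
Let $1<p<\infty$, and let $y^n,y\in V\cap C^1(\overline\Omega)$ with $y^n\to y$ uniformly. Then $R_{y^n}\to R_y$ strongly on $L^p(\Omega)$, and $GR_{y^n}\to GR_y$ in the norm of operators from $L^p(\Omega)$ to $W_0^{2,p}(\Omega)$. If $y_0$ is nondegenerate and $p\geq2$, then $I-GT_y$ has a uniformly bounded inverse on $W^{2,p}_0(\Omega)$ for $\|y-y_0\|_\infty$ small.
\end{lemma}

\begin{proof}
Gronwall's lemma, used with the Lipschitz constant of $y$, shows that the flows converge uniformly on bounded time intervals. So $R_{\pm y^n}g\to R_{\pm y}g$ for continuous $g$, and by density for all $g$. Since $G:L^p\to W_0^{2,p}$ is compact, $R_{-y^n}G^*\to R_{-y}G^*$ in norm, and we take adjoints. The last claim follows because $I-GT_{y_0}$ is invertible by the Fredholm alternative.
\end{proof}

\begin{lemma}\label{weight}
The image under $G$ of the set of odd bounded functions with $[\mu]_\gamma\leq1$ is relatively compact in $W_0^{2,p}(\Omega)$ if $2<p<2/\gamma$. It is bounded in $H^{3-\gamma}(\Omega)$ if $\gamma<1/2$.
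\end{lemma}

\begin{proof}
If $\chi$ vanishes on $\Gamma$, its odd part vanishes on $\partial\Omega^+$. Hence $|(\mu,\chi)|\leq2[\mu]_\gamma\|\chi\|_{C^{0,\gamma}}$. We conclude by duality, since $W^{2,p'}_0(\Omega)$ embeds compactly and $H_0^{1+\gamma}(\Omega)$ embeds continuously in $C^{0,\gamma}(\overline\Omega)$.
\end{proof}

The function $E(x)=\frac1{16\pi}|x|^2(\log|x|^2-1)$ is a fundamental solution of $\Delta^2$. For $x_2\geq0$ and $x_2'>0$ we have
$$E(x-x')-E(x-\bar x')=x_2x_2'\,k(x,x'),\qquad k(x,x')=-\frac1{4\pi}\int_0^1\log\left(|x-x'|^2+4tx_2x_2'\right)dt.$$
The kernel $k$ is $C^1$ on this set, and $|k|\leq C(1+|\log x_2'|)$ on its bounded subsets. Derivatives of $k$ are taken with respect to $x$.

\begin{lemma}\label{kernel}
The function $\partial_1k$ is antisymmetric in $(x,x')$ and has the sign of $x_1'-x_1$. Moreover,
\begin{align}
|\partial_1k|&\leq\frac{|x_1'-x_1|}{2\pi|x-x'|^2},\quad\mbox{with equality if }x_2=0,\label{k1}\\
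|\partial_1k|&\leq\frac{|x-x'|^{1/2}}{|x-\bar x'|^{3/2}}\leq\frac1{|x-\bar x'|},\label{k2}\\
\partial_2k&\leq-\frac{x_2}{6\pi|x-\bar x'|^2},\label{k3}\\
k&\geq-\frac1{4\pi}\log\left((x_1-x_1')^2+x_2^2+x_2'^2\right),\quad\mbox{with equality if }x_2=0.\label{k4}
\end{align}
\end{lemma}

\begin{proof}
Differentiation gives
$$\partial_1k=\frac{x_1'-x_1}{2\pi}\int_0^1\frac{dt}{|x-x'|^2+4tx_2x_2'}.$$
The denominator is at least $|x-x'|^2$ and at least $t|x-\bar x'|^2$, hence at least $t^{3/4}|x-x'|^{1/2}|x-\bar x'|^{3/2}$. This proves the claims on $\partial_1k$. Inequality (\ref{k4}) is Jensen's inequality.

For (\ref{k3}) we may assume $d=x_1-x_1'\neq0$. Fix $\xi'\in\mathbb R^3$ with $|\xi'|=x_2'$. On the sphere $|\xi|=x_2$, the quantity $|\xi-\xi'|^2$ is uniformly distributed between $(x_2-x_2')^2$ and $(x_2+x_2')^2$. So $-4\pi k$ is the mean over this sphere of $g(\xi)=\log(d^2+|\xi-\xi'|^2)$. The derivative of this mean with respect to the radius is $x_2/3$ times the mean of $\Delta g$ over the ball. In the ball, $\Delta g\geq2/(d^2+|\xi-\xi'|^2)\geq2|x-\bar x'|^{-2}$.
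\end{proof}

\section{State equation with thin controls}

\subsection{Choice of the parameters}

Given an odd stream function $\psi$, we put $v=\psi/x_2$, so that
\begin{equation}\label{yv}
y_1=-v-x_2\partial_2v,\qquad y_2=x_2\partial_1v.
\end{equation}
By (H), the function $v_0=\psi_0/x_2$ satisfies $v_0(0)=0$, $\tau\partial_1v_0(0)>1$ and $\partial_2^2v_0(0)\neq0$. System (\ref{state}) is invariant under the reflection $x_1\mapsto-x_1$, which replaces $v_0$ by $-v_0(-x_1,x_2)$. We may therefore assume $\partial_2^2v_0(0)<0$.

Choose $\theta>0$, then $h>0$, then $\ell>0$ small, and set
$$B=(-\ell,\ell)\times(0,h),\qquad D=(-2\ell,2\ell)\times(0,2h),\qquad a_0=-\ell/2.$$
The choice is made so that $\overline D\subset\Omega$ and, on $\overline D$,
$$\varrho=x_2,\qquad\tau\partial_1v_0\geq1+2\theta,\qquad\partial_2^2v_0<0,\qquad v_0<0\ \mbox{ if }x_2\geq h/2.$$
There are then $c_1,c_2>0$ with $2c_1\leq-v_0\leq c_2/2$ on
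$$D_0=\{x\in\overline D\mid x_1\leq a_0\mbox{ or }x_2\geq h/2\}.$$
We fix
$$L=\frac{2c_2}{c_1},\qquad\beta=\frac L{\theta+L},\qquad\gamma\in(\beta,1),\qquad p\in(2,2/\gamma),\qquad\delta_0=\frac h{4L},$$
and abbreviate $[\mu]=[\mu]_\gamma$. Let
$$\mathcal X=\left\{\varphi\in C^2(\overline\Omega)\cap W_0^{2,p}(\Omega)\mid\varphi\mbox{ is odd},\ \|\varphi\|_{2,p}\leq\rho_0\right\}.$$
With $\varphi\in\mathcal X$ we associate $\psi=\psi_0+\varphi$, $y=\nabla^\perp\psi$ and $v=\psi/x_2$. As $W^{2,p}\subset C^1$, the differences $y-y_0$ and $v-v_0$ are uniformly small with $\rho_0$. We fix $\rho_0,r_0>0$ so that, for all $\varphi\in\mathcal X$, the last conclusion of Lemma \ref{resolvent} applies and
\begin{equation}\label{signs}
c_1\leq-v\leq c_2\ \mbox{ on }D_0,\qquad v>0\ \mbox{ on }[\ell/2,\ell]\times[0,r_0].
\end{equation}

Take $b\in C_c^\infty(-\ell,a_0)$ with $b\geq0$ and $\int b=\nu$. For $\delta\leq\delta_0$ let $S^\delta=-\nu^{-1}\curl f^\delta$. This function is odd. In $\Omega^+$ it satisfies $0\leq S^\delta\leq C/\delta$, has integral $1$, and is supported in $(-\ell,a_0)\times[\delta,2\delta]$. In this section $c$ and $C$ denote positive constants depending only on the data and the choices just made.

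We look for $\varphi\in\mathcal X$ and $A>0$ such that
\begin{equation}\label{system}
\varphi=G(T_y\varphi+\mu),\qquad\mu=AR_yS^\delta.
\end{equation}
For such a pair $\varphi\in W^{4,p}(\Omega)$, and $r=\Delta\varphi-\alpha\Delta^2\varphi$ satisfies
$$r+\tau y\cdot\nabla r+\tau\nabla^\perp\varphi\cdot\nabla q_0=\Delta\varphi+\tau A\curl f^\delta.$$
Adding (\ref{vort}) for $y_0$, we see that $y$ is a strong solution with force $u_0+Af^\delta$.

The flow of $y$ preserves $\Omega^+$ and $\psi$. Hence, in $\Omega^+$, the continuous function $\mu$ is supported in the {\it band}
$$\{x\in\Omega^+\mid c_1\delta\leq-\psi(x)\leq Lc_1\delta\}.$$
On the band $\varrho\geq c\delta$, because $|\psi|\leq C\varrho$. By (\ref{signs}), a point of the band in $D$ satisfies
\begin{equation}\label{heights}
x_2<h/2,\qquad x_2\leq L\delta\ \mbox{ if }x_1\leq a_0,\qquad x_2\geq r_0\ \mbox{ if }\ell/2\leq x_1\leq\ell.
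\end{equation}
We also record that
\begin{equation}\label{basic}
0\leq\mu\leq CA/\delta\ \mbox{ in }\Omega^+,\qquad\mu(\Omega^+)=A,\qquad A\delta^\gamma\leq C[\mu].
\end{equation}
Let $m$ be the positive measure $x_2\,\mu\,dx$ on $D$.

\subsection{A priori estimates}

\begin{lemma}\label{mono}
There is $\kappa_1>0$ such that every solution of $(\ref{system})$ with $[\mu]\leq\kappa_1$ satisfies, on $\overline B$,
\begin{equation}\label{split}
v=w+\int k(\cdot,x')\,dm(x'),\qquad\|w\|_{C^2(\overline B)}\leq C,\qquad\tau\partial_1w\geq1+\theta,\qquad-Cx_2\leq\partial_2w\leq-cx_2,
\end{equation}
\begin{equation}\label{strain}
\tau\partial_1v(x)\geq1+\theta+\tau\int_{\{x_1'>a_0\}}\partial_1k(x,x')\,dm(x').
\end{equation}
In particular $\partial_2v\leq-cx_2$ and $y_1\geq-v$ on $\overline B$. Two points of the band on the same vertical segment of $\overline B$ have heights whose ratio is at most $L$.
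\end{lemma}

\begin{proof}
Lemmas \ref{resolvent} and \ref{weight} give $\|\varphi\|_{2,p}\leq C[\mu]$. Let $\widetilde D=(-2\ell,2\ell)\times(-2h,2h)$ and $\phi=E*(\mu1_{\widetilde D})$. This function is odd, equals $x_2\int k\,dm$ for $x_2\geq0$, and is bounded by $C[\mu]$ on $\widetilde D$. In $\widetilde D$ we have $\Delta^2(\varphi-\phi)=T_y\varphi$. Interior $W^{4,p}$ estimates therefore bound $\varphi-\phi$ by $C[\mu]$ in $C^3([-\ell,\ell]\times[-h,h])$. So $w=v_0+(\varphi-\phi)/x_2$ is even and $\|w-v_0\|_{C^2(\overline B)}\leq C[\mu]$. This gives (\ref{split}) for $\kappa_1$ small.

By (\ref{k2}), (\ref{heights}) and (\ref{basic}),
$$\int_{\{x_1'\leq a_0\}}|\partial_1k|\,dm\leq\frac{CA}\delta\int_0^{L\delta}\!\!\int_{-2\ell}^{a_0}\frac{x_2'\,dx_1'dx_2'}{|x_1-x_1'|+x_2'}\leq CA\delta(1+|\log\delta|)\leq C[\mu].$$
Since $\tau\partial_1v_0\geq1+2\theta$, we obtain (\ref{strain}) after decreasing $\kappa_1$.

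The bounds on $\partial_2v$ and $y_1$ follow from (\ref{k3}) and (\ref{yv}). If $x,x'$ lie in the band, with $x_1=x_1'$ and $x_2<x_2'$, then $-v(x')\geq-v(x)>0$. Hence $x_2'/x_2\leq\psi(x')/\psi(x)\leq L$.
\end{proof}

For the rest of this subsection we consider a solution with $[\mu]\leq\kappa_1$. Note that $y_1>0$ on the part of the band in $\overline B$. For $|a|\leq\ell$ we introduce the fluxes of mass and of impulse,
$$N(a)=\tau\int_0^h(y_1\mu)(a,x_2)\,dx_2,\qquad Q(a)=\tau\int_0^hx_2\,(y_1\mu)(a,x_2)\,dx_2,$$
and for $a\geq a_0$ we set $M(a)=m(\{a_0<x_1<a\})$.

\begin{lemma}\label{flux}
The function $N$ is nonincreasing on $[a_0,\ell]$, and for $a$ in this interval
\begin{equation}\label{impulse}
Q(a)\geq Q(a_0)+\theta M(a)+\tau\iint_{\{a_0<x_1<a<x_1'\}}\partial_1k(x,x')\,dm(x)\,dm(x'),
\end{equation}
where the integrand is nonnegative. Moreover,
\begin{equation}\label{entry}
N(a_0)\geq cA,\qquad cA\delta\leq Q(a_0)\leq CA\delta,
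\end{equation}
\begin{equation}\label{exit}
\mu\left(\Omega^+\setminus(B\cap\{x_1<a\})\right)\leq N(a),\qquad N(\ell)\leq C\mu(B\cap\{x_2\geq r_0\})\leq C[\mu].
\end{equation}
\end{lemma}

\begin{proof}
We have $\mu+\tau\dive(y\mu)=AS^\delta$, and $\mu$ vanishes near the horizontal sides of $B$. Integrating in $x_2$ against $1$ and against $x_2$, and using (\ref{yv}), we get
\begin{equation}\label{ode}
N'=\int_0^h(AS^\delta-\mu)\,dx_2\ \mbox{ on }[-\ell,\ell],\qquad Q'=\int_0^h(\tau\partial_1v-1)\,x_2\mu\,dx_2\ \mbox{ on }[a_0,\ell].
\end{equation}
Integrate the second identity from $a_0$ to $a$ and insert (\ref{strain}). The pairs $(x,x')$ with both abscissas in $(a_0,a)$ contribute zero, by antisymmetry. What remains is (\ref{impulse}).

On $[-\ell,a_0]$ we have $y_1\geq c_1$, so $N'+CN\geq A\int S^\delta dx_2$. As $N(-\ell)\geq0$, this gives $N(a_0)\geq cA$. The bounds on $Q(a_0)$ follow, since $c\delta\leq x_2\leq L\delta$ on the band there and $\mu\leq CA/\delta$.

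By (\ref{ode}), $\mu(B\cap\{x_1<a\})=A+N(-\ell)-N(a)$, which gives the first part of (\ref{exit}). For the second, bound $N(\ell)$ by the mean of $N$ over $[\ell/2,\ell]$ and use (\ref{heights}).
\end{proof}

The next lemma converts a lower bound on $Q$ into a bound on the part of $\mu$ that lies near the axis.

\begin{lemma}\label{compare}
Let $[a_1,a_2]\subset[a_0,\ell]$ and $K>0$. Assume that
$$Q(a)\geq Z(a):=Q(a_0)+K\left(M(a)-M(a_1)\right)\qquad\mbox{on }[a_1,a_2].$$
Then $NZ^{L/K}$ is nondecreasing on $[a_1,a_2]$. Set $\beta_K=L/(K+L)$ and $\Theta=(LN(a_2))^{1-\beta_K}Z(a_2)^{\beta_K}$. If $a\in[a_1,a_2]$ and the band contains a point $(a,x_2)\in\overline B$ with $x_2\leq r$, then
\begin{equation}\label{Zr}
Z(a)\leq\Theta\,r^{1-\beta_K}.
\end{equation}
For $\beta_K<\varepsilon<1$ and $0<r\leq h$,
\begin{equation}\label{tail}
\int_{(a_1,a_2)\times(0,r)}x_2^\varepsilon\,\mu\,dx\leq C_{K,\varepsilon}\,\Theta\,r^{\varepsilon-\beta_K}.
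\end{equation}
\end{lemma}

\begin{proof}
As $Q>0$, we have $N>0$. The quotient $Q(a)/N(a)$ is an average of the heights of the points of the band above $a$. By Lemma \ref{mono}, each of these heights is at least $Q/(LN)$. Consequently
$$M'=\int_0^hx_2\mu\,dx_2\geq\frac Q{LN}(-N')\geq-\frac ZL\,\frac{N'}N.$$
Since $Z'=KM'$, this is the claimed monotonicity. If one of the heights is at most $r$, then
$$Z(a)\leq Q(a)\leq LrN(a)\leq LrN(a_2)\left(Z(a_2)/Z(a)\right)^{L/K},$$
which is (\ref{Zr}). Using it at the largest such $a$, we get $Km((a_1,a_2)\times(0,r))\leq\Theta r^{1-\beta_K}$. A dyadic summation in $x_2$ gives (\ref{tail}).
\end{proof}

\begin{proposition}\label{apriori}
There is $C_1>0$ such that every solution of $(\ref{system})$ with $[\mu]\leq\kappa_1$ satisfies
$$[\mu]\leq C_1\|\Delta\varphi\|_2,\qquad[\mu]\leq C_1N(\ell).$$
\end{proposition}

\begin{proof}
By (\ref{impulse}), Lemma \ref{compare} applies on $[a_0,\ell]$ with $K=\theta$. By (\ref{basic}), (\ref{entry}) and (\ref{exit}), we have $\Theta\leq C[\mu]$. Using (\ref{Zr}) with $a=a_0$ and $r=L\delta$, we find $A\leq C[\mu]\delta^{-\beta}$. The part of the band in $B\cap\{x_1\leq a_0\}$ has heights comparable to $\delta$ and mass at most $A$. Together with (\ref{tail}), this yields
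$$\int_{B\cap\{x_2<r\}}x_2^\gamma\,\mu\,dx\leq C[\mu]\,r^{\gamma-\beta}.$$
Fix $r\leq r_0$ so that the right-hand side is at most $[\mu]/2$, and let $B_r=B\cap\{x_2\geq r\}$. By (\ref{exit}), $\mu(\Omega^+\setminus B)\leq C\mu(B_r)$. Therefore
$$[\mu]\leq C\mu(B_r).$$
Choose $\chi\in C_c^\infty(\Omega^+)$ with $\chi\geq1_{B_r}$. Then
$$\mu(B_r)\leq(\mu,\chi)=(\Delta\varphi,\Delta\chi)-(T_y\varphi,\chi)\leq C\|\Delta\varphi\|_2.$$
On the other hand, by (\ref{impulse}) and (\ref{entry}),
$$r\mu(B_r)\leq m(B)\leq LA\delta+M(\ell)\leq CQ(\ell)\leq CN(\ell).$$
The two claims follow.
\end{proof}

\subsection{Existence of a solution at a prescribed distance}

\begin{proposition}\label{exist}
There is $\kappa_0>0$ such that, for $0<\kappa\leq\kappa_0$ and $0<\delta\leq\delta_0$, system $(\ref{system})$ has a solution with
$$\|\Delta\varphi\|_2=\kappa,\qquad c\kappa\leq[\mu]\leq C_1\kappa\leq\kappa_1.$$
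\end{proposition}

\begin{proof}
For $\varphi\in\mathcal X$ define
$$\Phi=(I-GT_y)^{-1}GR_yS^\delta,\qquad A=\frac\kappa{\max\left(\|\Delta\Phi\|_2,\ [R_yS^\delta]/(2C_1)\right)},\qquad\mathcal F(\varphi)=A\Phi.$$
Then $[AR_yS^\delta]\leq2C_1\kappa$, and so $\|\mathcal F(\varphi)\|_{2,p}\leq C\kappa$ by Lemmas \ref{resolvent} and \ref{weight}. Choose $\kappa_0$ with $C\kappa_0\leq\rho_0$ and $2C_1\kappa_0\leq\kappa_1$.

For fixed $\delta$, (\ref{basic}) bounds $A$ and $\|AR_yS^\delta\|_\infty$. Hence $\mathcal F(\mathcal X)\subset\mathcal X$ is bounded in $W^{4,p}(\Omega)$, and relatively compact in $C^2(\overline\Omega)$. By Lemma \ref{resolvent}, $\mathcal F$ is continuous with values in $W^{2,p}(\Omega)$, and therefore with values in $C^2(\overline\Omega)$. As $\mathcal X$ is closed and convex in $C^2(\overline\Omega)$, Schauder's theorem gives a fixed point.

The fixed point solves (\ref{system}), and $\max(\|\Delta\varphi\|_2,[\mu]/(2C_1))=\kappa$. By Proposition \ref{apriori} the maximum is attained by the first entry, and $[\mu]\leq C_1\kappa$. The lower bound on $[\mu]$ follows from $\|\varphi\|_{2,p}\leq C[\mu]$.
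\end{proof}

\section{Analysis of the limit flow}

\subsection{Passage to the limit}

Fix $\kappa\leq\kappa_0$ and a sequence $\delta^n\to0$. The objects provided by Proposition \ref{exist} carry a superscript $n$. Constants may now depend on $\kappa$ and on the sequence, but not on $n$.

By (\ref{system}), (\ref{split}) and Lemma \ref{weight}, we may pass to a subsequence such that
$$\psi^n\to\psi\ \mbox{ in }W^{2,p}(\Omega),\qquad w^n\to w\ \mbox{ in }C^1(\overline B),\qquad m^n\rightharpoonup m\ \mbox{ as measures on }\overline D.$$
Then $y^n\to y=\nabla^\perp\psi$ in $V$ and uniformly, and $v^n\to v=\psi/x_2$ uniformly on $\overline D$. In particular $v$ is continuous and satisfies (\ref{signs}).

Since $\int x_2^{\gamma-1}dm^n\leq C$, the measure $m$ does not charge the axis, and we can pass to the limit in $\int k\,dm^n$. Thus the representation in (\ref{split}) and the bounds on $\partial_1w$ and $\partial_2w$ hold for the limit. It follows that $v$ is $C^1$ in $B$ and strictly decreasing in $x_2$. As $|\psi^n|\leq C\delta^n$ on the band, we have
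$$v=0\ \mbox{ on }\supp m,\qquad\supp m\subset\{x_1>a_0,\ x_2<h/2\}.$$
The measure $\mu=m/x_2$ is locally finite in $B$, and
\begin{equation}\label{free}
\mu+\tau\dive(y\mu)=0\qquad\mbox{in }B\cap\{x_1>a_0\}.
\end{equation}

\begin{lemma}\label{tip}
The measure $m$ is not zero. Let $a_*$ be the minimum of $x_1$ on its support, and let $x_*=(a_*,0)$. Then $a_0<a_*\leq\ell/2$, $x_*\in\supp m$, $v(x_*)=0$, and $v(a_*,x_2)<0$ for $0<x_2\leq h$.
\end{lemma}

\begin{proof}
Suppose that $a\in(a_0,\ell)$ and $v(a,0)>0$. Above a fixed interval around $a$, the bands stay at a fixed distance from the axis for large $n$. On this interval, by Propositions \ref{apriori} and \ref{exist},
$$C(M^n)'\geq Q^n\geq cN^n\geq cN^n(\ell)\geq c'>0.$$
Hence $m$ charges every vertical strip around $a$. This applies to $a=\ell/2$, so $m\neq0$ and $a_*\leq\ell/2$. It also shows that $v(x_*)\leq0$, since otherwise $m$ would have mass to the left of $a_*$. Now $v$ vanishes at a point of $\supp m$ with abscissa $a_*$, and is strictly decreasing in $x_2$. That point must be $x_*$.
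\end{proof}

\subsection{The rate of strain at the stagnation point}

\begin{proposition}\label{infinite}
We have $\displaystyle\int\frac{x_1-a_*}{|x-x_*|^2}\,dm(x)=\infty$.
\end{proposition}

\begin{proof}
Within this proof we move the origin to $x_*$, so that $x_1\geq0$ on $\supp m$. Assume that $\int x_1|x|^{-2}dm$ is finite. Write
$$m_r=m(\{|x|<r\}),\qquad\Sigma=\{x\in B\mid0\leq x_1\leq x_2\}.$$

\noindent{\it Step 1. An upper bound on the strain in $\Sigma$.} Let $x\in\Sigma$, $x'\in\supp m$ and $0<\varepsilon\leq1/2$. If $|x-x'|\geq\varepsilon x_2$, then $|x'|\leq C_\varepsilon|x-x'|$, and (\ref{k1}) and the sign of $\partial_1k$ give $\partial_1k\leq C_\varepsilon x_1'|x'|^{-2}$. Otherwise $|x'|<2x_2$, and (\ref{k2}) gives $\partial_1k\leq\varepsilon^{1/2}/x_2$. Thus
\begin{equation}\label{upper}
\partial_1v(x)\leq C_\varepsilon+\varepsilon^{1/2}\,m_{2x_2}/x_2\qquad\mbox{in }\Sigma.
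\end{equation}

\noindent{\it Step 2. $m_r=o(r)$ as $r\to0$.} Integrating (\ref{k3}) along the vertical axis, we obtain $v(0,x_2)\leq-c\,m_{4x_2}$. Let $x\in\Sigma\cap\supp m$. Integrating (\ref{upper}) from $(0,x_2)$ to $x$, we get
$$0=v(x)\leq-c\,m_{4x_2}+C_\varepsilon x_1+\varepsilon^{1/2}m_{2x_2}.$$
We fix $\varepsilon$ small and conclude that $x_1\geq c\,m_{4x_2}$.

Let $\mathcal A_r=\{r\leq|x|<2r\}$ with $r$ small. A point of $\mathcal A_r\cap\supp m$ satisfies $x_1\geq c\,m(\mathcal A_r)$ if it lies in $\Sigma$, and $x_1\geq r/\sqrt2$ if it does not. Hence
$$\int_{\mathcal A_r}\frac{x_1}{|x|^2}\,dm\geq c\,\frac{m(\mathcal A_r)}r\,\min\left(1,\frac{m(\mathcal A_r)}r\right).$$
The left-hand side tends to zero with $r$. So $m(\mathcal A_r)=o(r)$, and summing over dyadic annuli gives $m_r=o(r)$.

\smallskip\noindent{\it Step 3. Near the origin, $\supp m\setminus\{0\}$ lies in $\Sigma$.} Let $x\in\overline B$ with $x_1\geq0$ and $|x|=r$. By (\ref{k4}) and dominated convergence,
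$$\int\left(k(x,x')-k(0,x')\right)dm(x')\geq-\frac1{4\pi}\int\log\Big(1+\frac{r^2}{|x'|^2}\Big)dm(x')=-\frac r{2\pi}\int_0^\infty\frac{m_{rt}}{rt}\,\frac{dt}{1+t^2}=o(r).$$
Since $\partial_2w(0)=0$, this gives $v(x)\geq\partial_1w(0)\,x_1-o(|x|)$. So $v>0$ at all points near the origin with $x_1>x_2$, and the claim follows.

\smallskip\noindent{\it Step 4. Conclusion.} By Lemma \ref{tip}, the set $\supp m\cap\{x_1\leq\rho\}$ shrinks to the origin as $\rho\to0$. Fix $\rho>0$ so that it is contained in $\Sigma\cup\{0\}$. Away from the origin we have on this set $\partial_1v\leq C$, by Steps 1 and 2, and $y_1=-x_2\partial_2v\geq0$.

Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\rho/2]$ and to $0$ on $[\rho,\infty)$. Let $\xi=1-\eta$, which is nondecreasing on $[0,\infty)$. In view of the location of $\supp m$, we may test (\ref{free}) with $\zeta(x_1)\xi(x_2/r)$. This gives
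$$\int\zeta\,\xi(x_2/r)\,d\mu=\tau\int\zeta'\,\xi(x_2/r)\,y_1\,d\mu+\frac\tau r\int\zeta\,\xi'(x_2/r)\,\partial_1v\,dm\leq\frac{C\,m_{3r}}r.$$
Letting $r\to0$, we find $\int\zeta\,d\mu=0$. This contradicts $0\in\supp m$.
\end{proof}

The infinite strain of the limit now improves the estimates on the approximating sequence.

\begin{proposition}\label{improve}
For every $0<\varepsilon<1$, the sequences $(\delta^n)^\varepsilon A^n$ and $[\mu^n]_\varepsilon$ are bounded.
\end{proposition}

\begin{proof}
Choose $K$ with $\beta_K<\varepsilon$. By Proposition \ref{infinite} and (\ref{k1}), there is $a_3\in(a_*,\ell)$ such that
$$\tau\int_{\{x_1'>a_3\}}\partial_1k(x_*,x')\,dm(x')>K.$$
The integrand is positive, and uniformly continuous in both variables for $x$ near $x_*$. So there is a neighborhood $U$ of $x_*$ in $\overline B$ such that, for large $n$,
$$\tau\int_{\{x_1'>a_3\}}\partial_1k(x,x')\,dm^n(x')\geq K\qquad\mbox{for all }x\in U.$$
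The bands accumulate only at zeros of $\psi$, and $x_*$ is the only such zero on $\{a_*\}\times[0,h]$. We can thus choose $a_0<a_1<a_*<a_2<a_3$ so that, for large $n$, the part of the band in $[a_1,a_2]\times[0,h]$ lies in $U$. The last term of (\ref{impulse}) then shows that Lemma \ref{compare} applies on $[a_1,a_2]$ with the constant $K$.

Since $x_*\in\supp m$, we have $\liminf M^n(a_2)>0$. The monotonicity in Lemma \ref{compare}, used on $[a_0,\ell]$ with the constant $\theta$, therefore gives $N^n(a_2)\leq C$. Used on $[a_1,a_2]$ with the constant $K$, it gives
$$N^n(a_1)\leq C\,Q^n(a_0)^{-L/K}\leq C(A^n\delta^n)^{-L/K}.$$

By (\ref{split}), $v(\cdot,0)$ is strictly increasing on $[-\ell,a_*]$, because $m$ lies to the right. Hence $y_1^n\geq-v^n\geq c$ on $[-\ell,a_1]\times[0,h]$ for large $n$. By (\ref{ode}), $(N^n)'\geq-CN^n$ on $[a_0,a_1]$, and (\ref{entry}) gives $A^n\leq CN^n(a_1)$. It follows that
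$$A^n\leq C(\delta^n)^{-\beta_K},$$
which proves the first claim.

For the second, split $\Omega^+$ into three parts. In $B\cap\{x_1\leq a_1\}$ the band has height at most $C\delta^n$, so its contribution to $[\mu^n]_\varepsilon$ is at most $C(\delta^n)^\varepsilon A^n$. The contribution of $(a_1,a_2)\times(0,h)$ is bounded by (\ref{tail}). The rest has mass at most $N^n(a_2)\leq C$, by (\ref{exit}).
\end{proof}

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{main}}

Let $A^\delta$ and $y^\delta$ be given by Proposition \ref{exist}, so that $|y^\delta-y_0|_{H^1}=\kappa$. Take any sequence $\delta^n\to0$, extract a subsequence as in Section 5, and call the limit $y^*$.

By Proposition \ref{improve}, $(\delta^n)^\varepsilon A^n\to0$ for every $\varepsilon>0$. By Proposition \ref{infinite} and lower semicontinuity,
$$\infty=\int\frac{x_1-a_*}{|x-x_*|^2}\,dm\leq\liminf_n\int_D\frac{|x_1-a_*|\,x_2}{|x-x_*|^2}\,\mu^n\,dx\leq\frac12\liminf_nA^n.$$
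Since the original sequence was arbitrary and $\|f^\delta\|_r\leq C\delta^{1/r}$ for $1\leq r<\infty$, this proves $i)$.

By (\ref{system}), Proposition \ref{improve} and Lemma \ref{weight}, $(y^n)$ is bounded in $H^{2-\varepsilon}(\Omega)$ for all small $\varepsilon>0$. Hence $y^n\to y^*$ in $H^s(\Omega)$ for all $s<2$. We can therefore pass to the limit in (\ref{weak}), in $|y^n-y_0|_{H^1}=\kappa$ and in the identity $\nu|y^n|^2_{H^1}=(u^n,y^n)$. This proves $ii)$.

On the axis $y^*=(-v,0)$, so $y^*(x_*)=0$. For $-\ell<a<a_*$, (\ref{split}) and (\ref{k1}) give
$$-\partial_1y_1^*(a,0)=\partial_1w(a,0)+\frac1{2\pi}\int\frac{x_1-a}{(x_1-a)^2+x_2^2}\,dm(x).$$
By Fatou's lemma and Proposition \ref{infinite}, this tends to $+\infty$ as $a\uparrow a_*$. Since $H^3(\Omega)\subset C^1(\overline\Omega)$, $iii)$ follows.\hfill$\Box$

\subsection{Proof of Proposition \ref{examples}}

Take the origin at a point of $\Omega$ on the axis. Let $\chi\in C^\infty(\mathbb R)$ be $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For large $j$ and $s>0$ put
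$$\hat\psi=\left(\tfrac2\tau x_1x_2-x_2^3\right)\chi\left(\tfrac1j\log\tfrac1{|x|}\right),\qquad\hat y=\nabla^\perp\hat\psi,\qquad y_0=s\hat y,\qquad u_0=-\nu\Delta y_0+q_0\,y_0^\perp.$$
These fields are smooth, symmetric and supported in $\{|x|\leq e^{-j}\}$. For $1\leq s\leq2$ the three conditions at the origin in (H) hold. Derivatives of order $i\geq1$ of the cutoff are bounded by $C/(j|x|^i)$, so
$$|u_0|\leq C+\frac C{j|x|}\,1_{\{|x|\geq e^{-2j}\}}$$
on the support. Hence $\|u_0\|_2^2\leq C/j$, and we fix $j$ so that this is less than $\varepsilon^2$.

It remains to choose $s$ so that $y_0$ is nondegenerate. Let $T^{(s)}$ be the operator $T_{y_0}$ for this choice of $y_0$ and $q_0$, and let $\hat X_t$ be the flow of $\hat y$. The formula
$$R_{s\hat y}\,g=\frac1s\int_0^\infty e^{-t/s}g\circ\hat X_{-\tau t}\,dt$$
shows that $GT^{(s)}$ extends to a holomorphic family of compact operators on $H_0^2(\Omega)$ for ${\rm Re}\,s>0$. By Lemma \ref{resolvent} with $y=0$, its norm tends to zero as $s\to0^+$. By the analytic Fredholm theorem, $I-GT^{(s)}$ is invertible outside a discrete set, and we take $s\in[1,2]$ outside this set.\hfill$\Box$

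\subsection{Proof of Corollary \ref{control}}

Let $(u^n,y^n)\to(u_0,y^*)$ be as in Theorem \ref{main}, and let $t^n=(u^n-u_0,u_0)/(e_1,u_0)$, so that $t^n\to0$. The control $u^n-t^ne_1$ still has $y^n$ as a state, and belongs to $U_{ad}$ for large $n$. Hence $\inf(P_\alpha)\leq J(u_0,y^*)$ for every $\varepsilon$ and every target.

If $y_d=y^*$, every admissible pair satisfies
$$J(u,y)\geq J(u_0,y^*)+\tfrac\lambda2\|u-u_0\|_2^2+\tfrac12\|y-y^*\|_2^2.$$
This proves $i)$, because $y^*\notin H^3(\Omega)$. The strong solutions with force $u_0$ form a bounded subset of $H^3(\Omega)$ (see \cite[Proposition 4.2]{A15}). Their distance $d$ from $y^*$ in $L^2(\Omega)$ is therefore positive, and $ii)$ holds whenever $\|y_d-y^*\|_2<d/2$.\hfill$\Box$

\subsection{Proof of Theorem \ref{low}}

{\it Step 1. Energy estimate.} Let $z=y-y_0=\nabla^\perp\varphi$. Testing the difference of the equations with $z$ and integrating by parts, we obtain
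$$\nu\|\Delta\varphi\|_2^2+\left(\Delta\varphi,\ (y_0-\alpha\Delta y_0)\cdot\nabla\varphi-2\alpha\nabla y_0:\nabla^2\varphi\right)=(u-u_0,z).$$
As $\dive y_0=0$, we have $|\nabla y_0:\nabla^2\varphi|^2\leq\Lambda^2((\Delta\varphi)^2-4\det\nabla^2\varphi)$, and the determinant has integral zero. Since $2\alpha\Lambda<\nu$, it follows that
\begin{equation}\label{garding}
|z|_{H^1}\leq C\left(\|z\|_2+\|u-u_0\|_2\right).
\end{equation}

\noindent{\it Step 2. Compactness.} If the theorem is false, there are pairs with $\|z^n\|_2\to0$ and $|z^n|_{H^1}>n\|u^n-u_0\|_2$. By (\ref{garding}), $|z^n|_{H^1}\leq C\|z^n\|_2$ for large $n$. A subsequence of $z^n/\|z^n\|_2$ then converges weakly in $V$ to some $z=\nabla^\perp\varphi$ with $\|z\|_2=1$. The terms of (\ref{weak}) that are quadratic in $z^n$ are $O(\|z^n\|_2^2)$. So $r=\Delta\varphi-\alpha\Delta^2\varphi\in H^{-2}(\Omega)$ satisfies, in the sense of distributions,
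$$r+\tau y_0\cdot\nabla r=g,\qquad g=\Delta\varphi-\tau z\cdot\nabla q_0\in L^2(\Omega).$$

\noindent{\it Step 3. Regularity of the limit.} The difference $\tilde r=r-R_{y_0}g$ solves the homogeneous equation. If $X_t$ is the flow of $y_0$ and $\chi\in C_c^\infty(\Omega)$, then
$$\langle\tilde r,\chi\circ X_t\rangle=e^{t/\tau}\langle\tilde r,\chi\rangle.$$
For $t\geq0$ the variational equations give $|\nabla X_t|\leq Ce^{\Lambda t}$ and $|\nabla^2X_t|\leq C(1+t)e^{2\Lambda t}$. The left-hand side is thus $O((1+t)e^{2\Lambda t})$, and $2\Lambda<1/\tau$ forces $\tilde r=0$. Hence $r\in L^2(\Omega)$, and $z$ is a nonzero solution of (\ref{lin}) in $V_2$. This contradicts nondegeneracy.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{ACC22} {\sc A. Almeida, N. V. Chemetov, F. Cipriano}, {\em Uniqueness for optimal control problems of two-dimensional second grade fluids}, Electron. J. Differential Equations 2022, No. 22, pp. 1-12.

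\bibitem{A15} {\sc N. Arada}, {\em Optimal control of steady second grade fluids with Dirichlet boundary conditions}, arXiv:1511.00432.

\bibitem{AC15} {\sc N. Arada, F. Cipriano}, {\em Optimal control of steady second grade fluids with a Navier-slip boundary condition}, arXiv:1511.00681.

\bibitem{BSM09} {\sc P. Becherer, W. van Saarloos, A. N. Morozov}, {\em Stress singularities and the formation of birefringent strands in stagnation flows of dilute polymer solutions}, J. Non-Newtonian Fluid Mech. 157 (2009), pp. 126-132.

\bibitem{B17} {\sc J. M. Bernard}, {\em Fully non-homogeneous problem of two-dimensional second grade fluids}, arXiv:1702.02077.

\bibitem{CO84} {\sc D. Cioranescu, E. H. Ouazar}, {\em Existence and uniqueness for fluids of second grade}, in Nonlinear Partial Differential Equations and Their Applications, Coll\`ege de France Seminar, Pitman (1984), pp. 178-197.

\bibitem{DF74} {\sc J. E. Dunn, R. L. Fosdick}, {\em Thermodynamics, stability and boundedness of fluids of complexity 2 and fluids of second grade}, Arch. Rational Mech. Anal. 56 (1974), pp. 191-252.

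\bibitem{GGS10} {\sc F. Gazzola, H.-C. Grunau, G. Sweers}, {\em Polyharmonic Boundary Value Problems}, Lecture Notes in Math. 1991, Springer (2010).

\bibitem{GS99} {\sc V. Girault, L. R. Scott}, {\em Analysis of a two-dimensional grade-two fluid model with a tangential boundary condition}, J. Math. Pures Appl. 78 (1999), pp. 981-1011.

\bibitem{HRC90} {\sc O. G. Harlen, J. M. Rallison, M. D. Chilcott}, {\em High-Deborah-number flows of dilute polymer solutions}, J. Non-Newtonian Fluid Mech. 34 (1990), pp. 319-349.

\bibitem{ISG99} {\sc D. Iftimie, T. C. Sideris, P. Gamblin}, {\em On the evolution of compactly supported planar vorticity}, Comm. Partial Differential Equations 24 (1999), pp. 1709-1730.

\bibitem{K26} {\sc K. Kinra}, {\em Boundary control for optimal mixing by two-dimensional second-grade fluids}, arXiv:2609.09946.

\bibitem{KS14} {\sc A. Kiselev, V. \v{S}ver\'ak}, {\em Small scale creation for solutions of the incompressible two-dimensional Euler equation}, Ann. of Math. 180 (2014), pp. 1205-1220.

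\bibitem{LNX01} {\sc M. C. Lopes Filho, H. J. Nussenzveig Lopes, Z. Xin}, {\em Existence of vortex sheets with reflection symmetry in two space dimensions}, Arch. Ration. Mech. Anal. 158 (2001), pp. 235-257.

\bibitem{N80} {\sc W.-M. Ni}, {\em On the existence of global vortex rings}, J. Analyse Math. 37 (1980), pp. 208-247.

\bibitem{R06} {\sc M. Renardy}, {\em A comment on smoothness of viscoelastic stresses}, J. Non-Newtonian Fluid Mech. 138 (2006), pp. 204-205.

\bibitem{TS07} {\sc B. Thomases, M. Shelley}, {\em Emergence of singular structures in Oldroyd-B fluids}, Phys. Fluids 19 (2007), 103103.

\bibitem{V97} {\sc J. H. Videman}, {\em Mathematical Analysis of Viscoelastic Non-Newtonian Fluids}, Ph.D. thesis, Instituto Superior T\'ecnico, Lisbon (1997).

\bibitem{MV26} {\em Second-grade fluids with low-regularity data: measure-valued solutions and singular limits towards Navier-Stokes and Euler equations}, preprint, arXiv:2612.22521.

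\end{thebibliography}
\end{document}
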